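\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EqRef}[1]{Eq.~(\ref{#1})}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\beps}{\bm{\epsilon}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\title{A Short Proof of the Error Bound for\\ Multi-Stage Multi-Task Feature Learning}
\author{Claude}
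\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Multi-Stage Multi-Task Feature Learning (MSMTFL) algorithm fits several sparse linear models through a sequence of weighted Lasso problems. Gong, Ye and Zhang showed that, under a sparse eigenvalue condition, its error bound decays geometrically to a level with no logarithmic factor in the dimension. In this paper, we give a short and self-contained proof of their theorem. We minimize each weighted Lasso objective with a cap on the number of spurious features, and one application of the Cauchy--Schwarz inequality shows that the cap is not reached. The error vector is therefore sparse, and the sparse eigenvalues apply to it directly. The proof gives smaller constants under weaker conditions, and it shows that every iterate is unique. We also resolve a mismatch between the normalization of the loss that the original paper displays and the one that it analyzes.
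\end{abstract}

\section{Introduction}\label{sec:intro}
Multi-task feature learning estimates several linear models whose relevant features overlap. Convex sparse regularizers make this problem tractable, but they bias the large coefficients. To remove the bias, \citet{gong} proposed the MSMTFL algorithm, which solves a Lasso problem repeatedly and lifts the penalty from the features that were large at the previous stage. Their main theorem bounds the parameter estimation error at every stage. It extends a single-task result of \citet{tz10}.

The difficulty in this theorem lies within a single stage. The hypothesis controls the data matrices only on sparse vectors, while the error of a Lasso solution is not known in advance to be sparse. The proofs of \citet{tz10,tz13} and \citet{gong} place the error in an $\ell_1$ cone, sort its coordinates into a head and a tail, bound the tail, and bound the correlation between the two parts with lemmas from \citet{tz09}. \citet{hz12} and \citet{fan} analyze multi-stage methods for general losses through the curvature of the loss on a cone. To reach the theorem along their route, one still needs the cone inequality and a lower bound on that curvature under the given eigenvalue condition. A different line of work bounds the number of false positives of the Lasso \citep{zh08,chz10,bz}, by an argument that originates in following the solution path as the penalty decreases. Recently, \citet{ryz} obtained sharp restricted isometry thresholds for the Lasso with or without a sparsity cap, again through a head--tail decomposition.

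\textbf{Contributions}:
We prove the theorem of \citet{gong} with no cone, no head--tail decomposition and no solution path. We impose sparsity as a constraint, under which the error bound takes one line, and then show that the constraint is inactive. The whole proof consists of one tail bound, one deterministic lemma and a scalar recursion, and it imports no result from the sparse learning literature. The origins of the individual ideas are discussed in Section~\ref{sec:related}.

\textbf{Notations}:
We write $\mathbb{N}_d=\{1,\dots,d\}$, and $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms. A matrix $W\in\mathbb{R}^{d\times m}$ has columns $\bw_i$ and rows $\bw^j$. As in \citet{gong}, $\|W\|_{2,1}=(\sum_j\|\bw^j\|_1^2)^{1/2}$, so that $\|W\|_{2,1}\le\sqrt m\|W\|_F$. The support of a vector $\bv$ is $\supp(\bv)$, and its size is $\|\bv\|_0$. A set in a subscript, as in $\bv_{\cS}$, means that the entries outside the set are replaced by zero.

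\textbf{Organization}:
Section~\ref{sec:alg} recalls the algorithm, and Section~\ref{sec:bound} states the error bound. Section~\ref{sec:proof} derives the bound from two lemmas, which are proved in the Appendix. Section~\ref{sec:disc} discusses the normalization of the loss and the earlier proofs, and Section~\ref{sec:conc} concludes.

\section{The Formulation and the Optimization Algorithm}\label{sec:alg}
There are $m$ tasks. Task $i$ has a fixed data matrix $X_i\in\mathbb{R}^{n\times d}$ and a response $\by_i\in\mathbb{R}^n$. Given $\lambda,\theta>0$, the capped-$\ell_1,\ell_1$ formulation minimizes $l(W)+\lambda\sum_j\min(\|\bw^j\|_1,\theta)$, where
\begin{align}
l(W)=\sum_{i=1}^m\frac1n\|X_i\bw_i-\by_i\|^2.\label{eq:loss}
\end{align}
The MSMTFL algorithm starts from $\lambda^{(0)}_j=\lambda$ for all $j\in\mathbb{N}_d$. At stage $\ell=1,2,\dots$, it computes
\begin{align}
\hat W^{(\ell)}\in\mathop{\arg\min}_{W\in\mathbb{R}^{d\times m}}\Big\{l(W)+\sum_{j=1}^d\lambda_j^{(\ell-1)}\|\bw^j\|_1\Big\},
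\qquad
\lambda_j^{(\ell)}=\begin{cases}\lambda,&\|(\hat\bw^{(\ell)})^j\|_1<\theta,\\0,&\text{otherwise}.\end{cases}\label{eq:alg}
\end{align}

\begin{remark}
\EqRef{eq:loss} is the loss that \citet{gong} analyze, as the optimality condition in their Appendix A.2 shows. (We refer to their arXiv version throughout.) Their displayed definition has $1/(mn)$ in place of $1/n$. Section~\ref{sec:norm} covers that reading too: the theorem then holds for $m\le16$ and is false for every $m\ge17$.
\end{remark}

\section{Parameter Estimation Error Bound}\label{sec:bound}
In this section, we recall the noise model and the sparse eigenvalues, and then state the theorem together with a sharper form of it.

\begin{assumption}\label{as:noise}
For each $i\in\mathbb{N}_m$, $\by_i=X_i\bar\bw_i+\bm\delta_i$. The entries $\delta_{ki}$ of the noise vectors are independent, and there is $\sigma>0$ such that $\mathbb{E}\exp(t\delta_{ki})\le\exp(\sigma^2t^2/2)$ for all $k$, $i$ and $t\in\mathbb{R}$.
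\end{assumption}

\begin{definition}
Let $\rho_i^+(k)$ and $\rho_i^-(k)$ be the largest and smallest values of $\|X_i\bv\|^2/n$ over unit vectors $\bv$ with $\|\bv\|_0\le k$. Let $\rho^+_{max}(k)=\max_i\rho_i^+(k)$ and $\rho^-_{min}(k)=\min_i\rho_i^-(k)$.
\end{definition}

Throughout, $\cH\subseteq\mathbb{N}_d$ indexes the nonzero rows of $\bar W=[\bar\bw_1,\dots,\bar\bw_m]$, $\bar r=|\cH|\ge1$, and $\eta\in(0,1)$. A condition on a ratio includes the requirement that its denominator be positive.

\begin{theorem}[\citealp{gong}]\label{thm:main}
Suppose that Assumption~\ref{as:noise} holds and that
\begin{align}
\min_{j\in\cH}\|\bar\bw^j\|_1\ge2\theta,\qquad
\lambda\ge12\sigma\sqrt{\frac{2\rho^+_{max}(1)\ln(2dm/\eta)}{n}}.\label{eq:signal}
\end{align}
Suppose also that, for some integer $s\ge\bar r$ and with $\rho=\rho^-_{min}(2\bar r+s)$,
\begin{align}
\frac{\rho_i^+(s)}{\rho_i^-(2\bar r+2s)}\le1+\frac{s}{2\bar r}\quad(i\in\mathbb{N}_m),\qquad
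\theta\ge\frac{11m\lambda}{\rho}.\label{eq:old}
\end{align}
Then, with probability larger than $1-\eta$, for all $\ell\ge1$,
\begin{align}
\|\hat W^{(\ell)}-\bar W\|_{2,1}\le0.8^{\ell/2}\,\frac{9.1m\lambda\sqrt{\bar r}}{\rho}
+\frac{39.5m\sigma\sqrt{\rho^+_{max}(\bar r)(7.4\bar r+2.7\ln(2/\eta))/n}}{\rho}.\label{eq:main}
\end{align}
\end{theorem}

Our argument gives the following stronger statement at no extra cost.

\begin{theorem}\label{thm:sharp}
Suppose that Assumption~\ref{as:noise} and \EqRef{eq:signal} hold and that, for some integer $s\ge1$ and with $\rho=\rho^-_{min}(2\bar r+s)$,
\begin{align}
&\frac{\rho_i^+(s)}{\rho_i^-(2\bar r+s)}\le1+\frac{s}{2\bar r}\quad(i\in\mathbb{N}_m),\label{eq:eig}\\
&\theta\ge\frac{2m\lambda}{3\rho}.\label{eq:theta}
\end{align}
Define
\begin{align*}
q=\frac{m\lambda}{2\rho\theta}\le\frac34,\qquad
u=\frac{\sigma^2\rho^+_{max}(\bar r)\,(2m\bar r+4\ln(2/\eta))}{n}.
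\end{align*}
Then, with probability larger than $1-\eta$, for all $\ell\ge1$ the iterate $\hat W^{(\ell)}$ is unique and
\begin{align}
\|\hat W^{(\ell)}-\bar W\|_{2,1}\le q^{\ell-1}\,\frac{m\lambda\sqrt{\bar r}}{2\rho}+\frac{\sqrt{mu}}{(1-q)\rho}.\label{eq:sharp}
\end{align}
\end{theorem}

\begin{remark}
Under \EqRef{eq:old} we have $q\le1/22$, whereas the rate in \EqRef{eq:main} is $\sqrt{0.8}\approx0.89$. The uniqueness statement does not require the data matrices to be drawn from a continuous distribution.
\end{remark}

\section{Proof of the Error Bound}\label{sec:proof}
We state two lemmas and then derive both theorems from them. Let $\beps_i=X_i^T\bm\delta_i/n$, and let $\Upsilon=[\beps_1,\dots,\beps_m]$ have entries $\epsilon_{ji}$.

\begin{lemma}\label{lem:noise}
Under the conditions of Theorem~\ref{thm:sharp}, with probability larger than $1-\eta$,
\begin{align}
\max_{j,i}|\epsilon_{ji}|\le\lambda/6\qquad\text{and}\qquad\|\Upsilon_{\cH\times\mathbb{N}_m}\|_F^2\le u.\label{eq:event}
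\end{align}
\end{lemma}

Lemma~\ref{lem:noise} is a routine sub-Gaussian estimate. Everything after it is deterministic.

\begin{lemma}\label{lem:stage}
Given weights $\lambda_1,\dots,\lambda_d\in\{0,\lambda\}$, let
\begin{align*}
\cB=\{j\in\cH:\lambda_j=\lambda\}\cup\{j\notin\cH:\lambda_j=0\}.
\end{align*}
Fix a task $i$. Suppose that $|\cB|\le\bar r$, that $\|\beps_i\|_\infty\le\lambda/6$, and that \EqRef{eq:eig} holds. Then
$F(\bw)=\frac1n\|X_i\bw-\by_i\|^2+\sum_j\lambda_j|w_j|$ has a unique minimizer $\hat\bw_i$, and
\begin{align}
\rho_i^-(2\bar r+s)\,\|\hat\bw_i-\bar\bw_i\|\le\|(\beps_i)_{\cH}\|+\frac\lambda2\sqrt{|\cB|}.\label{eq:stage}
\end{align}
\end{lemma}

The set $\cB$ collects the wrongly weighted features: the relevant ones that are penalized and the irrelevant ones that are not. Lemma~\ref{lem:stage} says that few wrong weights give a small error. Conversely, a small error gives few wrong weights at the next stage, and the two facts together form the recursion below.

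\subsection{Proof of Theorem~\ref{thm:sharp}}
\begin{proof}
We work on the event in \EqRef{eq:event}. Let $\cB_\ell$ be the set $\cB$ for the weights $\lambda_j^{(\ell)}$, so that $\cB_0=\cH$. Put $e_0=\theta\sqrt{\bar r}$ and $e_\ell=\|\hat W^{(\ell)}-\bar W\|_{2,1}$ for $\ell\ge1$.

If $\ell\ge1$ and $j\in\cB_\ell$, then the $j$-th row of $\hat W^{(\ell)}-\bar W$ has $\ell_1$ norm at least $\theta$. Indeed, either the true row has norm at least $2\theta$ and its estimate has norm below $\theta$, or the true row is zero and its estimate has norm at least $\theta$. Together with the choice of $e_0$, this gives
\begin{align}
\theta\sqrt{|\cB_\ell|}\le e_\ell\qquad(\ell\ge0).\label{eq:count}
\end{align}

Suppose that $|\cB_{\ell-1}|\le\bar r$, as is the case for $\ell=1$. The minimization in \EqRef{eq:alg} separates over the tasks, so Lemma~\ref{lem:stage} applies to each column. Hence $\hat W^{(\ell)}$ is unique and, by the triangle inequality in $\mathbb{R}^m$,
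\begin{align}
e_\ell\le\sqrt m\,\|\hat W^{(\ell)}-\bar W\|_F\le\frac{\sqrt m}{\rho}\|\Upsilon_{\cH\times\mathbb{N}_m}\|_F+\frac{m\lambda}{2\rho}\sqrt{|\cB_{\ell-1}|}.\label{eq:step}
\end{align}
The first bound in \EqRef{eq:event} and \EqRef{eq:theta} now give $e_\ell\le(\frac16+\frac12)m\lambda\sqrt{\bar r}/\rho\le\theta\sqrt{\bar r}$, so $|\cB_\ell|\le\bar r$ by \EqRef{eq:count}. By induction, uniqueness and \EqRef{eq:step} hold at every stage.

Inserting the second bound in \EqRef{eq:event} and \EqRef{eq:count} into \EqRef{eq:step}, we get $e_\ell\le\sqrt{mu}/\rho+qe_{\ell-1}$. Therefore $e_\ell\le q^\ell\theta\sqrt{\bar r}+\sqrt{mu}/((1-q)\rho)$, which is \EqRef{eq:sharp}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:deduce}
\begin{proof}
Since $\rho_i^-(2\bar r+2s)\le\rho_i^-(2\bar r+s)$, \EqRef{eq:old} implies \EqRef{eq:eig} and \EqRef{eq:theta}, so Theorem~\ref{thm:sharp} applies. From $q\le3/4<\sqrt{0.8}$ we obtain
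\begin{align*}
\frac{q^{\ell-1}}2\le0.56\cdot0.8^{\ell/2},\qquad
\frac{2m\bar r+4\ln(2/\eta)}{(1-q)^2}\le25m\,(7.4\bar r+2.7\ln(2/\eta)).
\end{align*}
Thus \EqRef{eq:sharp} implies \EqRef{eq:main}, even with $0.56$ and $5$ in place of $9.1$ and $39.5$.
\end{proof}

\section{Discussions}\label{sec:disc}
This section is not needed for the proof. We first treat the other normalization of the loss, and then relate our argument to earlier ones.

\subsection{Normalization of the Loss}\label{sec:norm}
\begin{proposition}
If $l(W)$ is replaced by $l(W)/m$ in \EqRef{eq:alg}, then the statement of Theorem~\ref{thm:main} is true for $m\le16$ and false for every $m\ge17$.
\end{proposition}
\begin{proof}
The modified algorithm is \EqRef{eq:alg} run with $m\lambda$ in place of $\lambda$. If $m\le16$, then $2m/3\le11$, so the conditions of Theorem~\ref{thm:sharp} hold for $m\lambda$. The computation in Section~\ref{sec:deduce} gives \EqRef{eq:main} with the constants $0.56m\le9.1$ and $5$.

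For $m\ge17$, take $n=d=4$, $X_i=2I$ and $\bar r=s=1$, so that all sparse eigenvalues equal $1$. Take $\lambda=1$, $\theta=11m$ and zero noise, and let every entry in the one nonzero row of $\bar W$ equal $22m$. All hypotheses hold for every sufficiently small $\sigma>0$. The first stage is soft thresholding at level $m/2$, so $\|\hat W^{(1)}-\bar W\|_{2,1}=m^2/2\ge8.5m$. As $\sigma\to0$, the right-hand side of \EqRef{eq:main} at $\ell=1$ tends to $9.1\sqrt{0.8}\,m<8.2m$.
\end{proof}

\subsection{Relation to Earlier Proofs}\label{sec:related}
The recursion over stages is a streamlined form of the one in \citet{tz10} and \citet{gong}, and \citet{tz13} also measures progress by a set of badly estimated features. The auxiliary Gaussian variables in the proof of Lemma~\ref{lem:noise} are the device used by \citet{hkz}.

The simplification lies in the proof of Lemma~\ref{lem:stage}. It replaces the cone lemma and the head--tail lemma of \citet{gong}, along with the two correlation lemmas that they import. The closest earlier results are the false positive bounds of \citet{zh08}, \citet{chz10} and \citet{bz}. From them we take the observation that each false positive forces a large coordinate of the gradient. The factor $\rho^+/\rho^--1$ produced by our Cauchy--Schwarz step is the one in the correlation bound of \citet{tz09}.

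Solving a restricted problem and then verifying global optimality is the primal--dual witness method of \citet{wainwright}. There the support is fixed in advance, while here only the number of additional features is capped. That an inactive cap certifies optimality is familiar from low-rank optimization \citep{journee}, and \citet{ryz} notes the analogue for the Lasso. The final uniqueness argument is standard \citep{tibshirani}. Our contribution is the combination: the cap confines the error to a small set of coordinates, on which the Gram matrix minus $\rho^-I$ is positive semidefinite, and this fact forces the cap to be inactive.

\section{Conclusions}\label{sec:conc}
We have given an elementary proof of the parameter estimation error bound for MSMTFL. Each stage has a unique sparse solution, whose error is controlled by the noise on the relevant features and the number of wrong weights. The multi-stage bound then follows from a scalar recursion. The Cauchy--Schwarz step uses the quadratic form of the loss, and it would be interesting to find an equally short argument for other smooth losses.

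\appendix
\section*{Appendix}
This appendix contains the complete proofs of Lemmas~\ref{lem:noise} and~\ref{lem:stage}.

\subsection*{A.1 Proof of Lemma~\ref{lem:noise}}
\begin{proof}
Let $\cI\subseteq\mathbb{N}_d\times\mathbb{N}_m$ have at most $k$ entries in each column, and put $\nu_k=\sigma^2\rho^+_{max}(k)/n$. For a fixed matrix $V$ supported on $\cI$, we have $\langle V,\Upsilon\rangle=\sum_i(X_i\bv_i)^T\bm\delta_i/n$, so Assumption~\ref{as:noise} gives $\mathbb{E}\exp\langle V,\Upsilon\rangle\le\exp(\nu_k\|V\|_F^2/2)$. Now let the entries of $V$ on $\cI$ be independent centered Gaussians of variance $1/(2\nu_k)$, independent of the noise. Integrating in the two possible orders, we obtain
\begin{align*}
\mathbb{E}\exp\left(\frac{\|\Upsilon_{\cI}\|_F^2}{4\nu_k}\right)=\mathbb{E}\exp\langle V,\Upsilon\rangle\le\mathbb{E}\exp\left(\frac{\nu_k\|V\|_F^2}{2}\right)=2^{|\cI|/2}.
\end{align*}
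By Markov's inequality, $\Pr(\|\Upsilon_{\cI}\|_F^2>4\nu_kt)\le2^{|\cI|/2}e^{-t}$.

Apply this to each single entry, with $k=1$ and $t=2\ln(2dm/\eta)$. Since $4\nu_1t\le(\lambda/6)^2$ by \EqRef{eq:signal}, the first bound in \EqRef{eq:event} fails with probability at most $\sqrt2\,dm\,(\eta/(2dm))^2<\eta/2$. Next apply it to $\cI=\cH\times\mathbb{N}_m$, with $k=\bar r$ and $t=m\bar r/2+\ln(2/\eta)$. Since $4\nu_{\bar r}t=u$, the second bound fails with probability less than $\eta/2$.
\end{proof}

\subsection*{A.2 Proof of Lemma~\ref{lem:stage}}
\begin{proof}
We drop the index $i$ and write $A=X^TX/n$, $\rho^-=\rho^-(2\bar r+s)$ and $\cS=\cH\cup\cB$. Then $|\cS|\le2\bar r$, and every $j\notin\cS$ has $\bar w_j=0$ and $\lambda_j=\lambda$. Let $b$ be the right-hand side of \EqRef{eq:stage}. The hypotheses give $b\le\frac23\lambda\sqrt{\bar r}$.

Let $\bw$ minimize $F$ among the vectors with \emph{at most $s$ nonzero entries outside $\cS$}. A minimizer exists, because these vectors form finitely many subspaces, on each of which $F$ is coercive since $\rho^->0$. Put
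\begin{align*}
\bh=\bw-\bar\bw,\qquad\bz=X^T(\by-X\bw)/n,\qquad\bg=A\bh=\beps-\bz.
\end{align*}
If $w_j$ alone can be varied without violating the cap, then optimality in that coordinate gives
\begin{align}
2|z_j|\le\lambda_j\qquad\text{and}\qquad2z_jw_j=\lambda_j|w_j|.\label{eq:kkt}
\end{align}
In particular, \EqRef{eq:kkt} holds for all $j\in\cS\cup\supp(\bw)$.

\medskip\noindent
\emph{Step 1: $\bw$ satisfies the error bound.}
By \EqRef{eq:kkt}, $|g_j|\le|\epsilon_j|+\lambda_j/2$ on $\cS$. This bound equals $|\epsilon_j|$ on $\cH\setminus\cB$, equals $|\epsilon_j|+\lambda/2$ on $\cH\cap\cB$, and is at most $\lambda/2$ on $\cB\setminus\cH$. Hence $\|\bg_{\cS}\|\le b$. For $j\notin\cS$ we have $h_j=w_j$, and so
\begin{align}
g_jh_j=\epsilon_jw_j-\lambda|w_j|/2\le0.\label{eq:sign}
\end{align}
Since $\|\bh\|_0\le2\bar r+s$, it follows that
\begin{align}
\rho^-\|\bh\|^2\le\bh^TA\bh=\bg^T\bh\le b\|\bh\|.\label{eq:basic}
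\end{align}
Thus $\rho^-\|\bh\|\le b$, which is \EqRef{eq:stage} for $\bw$.

\medskip\noindent
\emph{Step 2: the cap is not reached.}
Let $\cD=\{j\notin\cS:|z_j|\ge\lambda/2\}$. This set contains $\supp(\bw)\setminus\cS$ by \EqRef{eq:kkt}. We claim that $|\cD|<s$. Otherwise, choose $\cT$ with $\supp(\bw)\setminus\cS\subseteq\cT\subseteq\cD$ and $|\cT|=s$. On $\cT$ we have $|g_j|\ge\lambda/2-\lambda/6$, so $\|\bg_{\cT}\|^2\ge s\lambda^2/9$.

The matrix $M=A-\rho^-I$ is positive semidefinite on the vectors supported in $\cS\cup\cT$, which include $\bg_{\cT}$ and $\bh$. By \EqRef{eq:sign}, \EqRef{eq:eig} and \EqRef{eq:basic}, respectively,
\begin{align*}
\bg_{\cT}^TM\bh&=\|\bg_{\cT}\|^2-\rho^-\bg_{\cT}^T\bh\ge\|\bg_{\cT}\|^2,\\
\bg_{\cT}^TM\bg_{\cT}&\le(\rho^+(s)-\rho^-)\|\bg_{\cT}\|^2\le\frac{s\rho^-}{2\bar r}\|\bg_{\cT}\|^2,\\
\bh^TM\bh&\le b\|\bh\|-\rho^-\|\bh\|^2\le\frac{b^2}{4\rho^-}.
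\end{align*}
The Cauchy--Schwarz inequality $(\bg_{\cT}^TM\bh)^2\le(\bg_{\cT}^TM\bg_{\cT})(\bh^TM\bh)$ therefore yields
\begin{align*}
\|\bg_{\cT}\|^2\le\frac{sb^2}{8\bar r}\le\frac{s\lambda^2}{18}.
\end{align*}
This contradicts $\|\bg_{\cT}\|^2\ge s\lambda^2/9$ and proves the claim.

\medskip\noindent
\emph{Step 3: $\bw$ is the unique minimizer of $F$.}
By Step 2, $\bw$ has fewer than $s$ nonzero entries outside $\cS$. Any single coordinate can thus be varied, and \EqRef{eq:kkt} holds for all $j$. Expanding the square, we find for every $\bv\in\mathbb{R}^d$ that
\begin{align*}
F(\bv)-F(\bw)=\frac1n\|X(\bv-\bw)\|^2+\sum_{j=1}^d\big(\lambda_j|v_j|-2z_jv_j\big).
\end{align*}
Every term on the right is nonnegative, so $\bw$ minimizes $F$. If $\bv$ is also a minimizer, then every term vanishes. In that case $X(\bv-\bw)=\mathbf{0}$, and $v_j=0=w_j$ outside $\cS\cup\cD$, where $2|z_j|<\lambda_j$. Since $|\cS\cup\cD|\le2\bar r+s$ and $\rho^->0$, we conclude that $\bv=\bw$.
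\end{proof}

\end{document}
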